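# A Short Proof That Independent Residuals Measure Conditional Independence

Claude

*Autonomous unpublished manuscript*

Zhang, Zhou, Guan, and Huan state that, in a faithful linear non-Gaussian structural equation model, conditional independence (CI) $x \perp\!\!\!\perp y|Z$ is equivalent to independence of the regression residuals of $x$ and $y$ on $Z$. We give a short proof that turns on one question: is some external influence $d$-connected to both $x$ and $y$? If so, both statements fail. If not, a triangular change of variables splits $x$, $y$, and $Z$ into two independent blocks, and both statements hold.

The theorem depends on the meaning of faithfulness. The original proof applies this condition to residuals as well as to CIs, and we assume the same. We show that this is unavoidable: with faithfulness imposed on CIs alone, the statement has a four-variable counterexample. Under that weaker reading, we prove that one implication always holds. The other holds for almost all coefficients, and for all coefficients when $x$, $y$, and $Z$ exhaust the model.

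CCS Concepts: • **Mathematics of computing → Causal networks**;

Additional Key Words and Phrases: Conditional independence, regression residual, $d$-separation, faithfulness, causal discovery

## 1 INTRODUCTION

Constraint-based causal discovery methods, such as the PC algorithm [12], remove an edge between $x$ and $y$ when they find a set $Z$ with $x \perp\!\!\!\perp y|Z$. This relation is hard to test when $Z$ is large. The residual-based test ReCIT [15, 16] instead tests the unconditional independence of

$$r_x = x - \mathbb{E}(x|Z) \qquad\text{and}\qquad r_y = y - \mathbb{E}(y|Z).$$

As in the proofs and the algorithm of Reference [16], $\mathbb{E}(\cdot|Z)$ denotes linear least-squares regression on $Z$. The test rests on Theorem 3 of that article, which we call the *ReCIT theorem*: in a faithful linear model with non-Gaussian external influences, $r_x \perp\!\!\!\perp r_y \Leftrightarrow x \perp\!\!\!\perp y|Z$.

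In this work, we prove the ReCIT theorem without classifying the paths between $x$ and $y$. The idea is to subtract from every variable, including each member of $Z$, the part that it inherits through $Z$. This changes neither the residuals nor the information in $Z$. Afterward, $d$-separation becomes ordinary independence of two random vectors.

The statement also needs a clarification. Section 2 of Reference [16] defines faithfulness to mean that CI implies $d$-separation. The proof there uses it in a second way as well, to infer $d$-separation from the independence of a residual and an external influence. We state both uses explicitly and show that the theorem is false without the second.

Earlier work is discussed in Section 2, and Section 3 contains the whole proof. Section 4, on which the proof does not depend, examines the faithfulness condition. Section 5 sums up.

## 2 RELATED WORK

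References [5] and [17] give sufficient conditions for CI in which one residual must be independent of all of $Z$. Reference [4] treats additive noise models in which $Z$ causes $x$ or $y$. The ReCIT theorem, which has no such restriction, appeared in Reference [15] and in its journal version [16]. We know of no later proof. The argument in Reference [16] treats one direction through three situations: adjacency, an unblocked path, and a conditioned collider. For the other direction, it considers three path patterns with minimal separators and illustrates their combinations on example graphs.

Our graphical ingredients have precedents. The description of $d$-separation by walks is found in References [6, 9]. Removing the edges that leave $Z$ is part of Darwiche's test for $d$-separation [3], and our substitution is its algebraic counterpart. In Reference [13], $d$-separation is characterized by a partition of the conditioning set into two parts, through determinants and Menger's theorem. Reference [14] relates $d$-separation to the noise terms of unblocked ancestors. Applying the Darmois-Skitovitch theorem to residuals is standard [1, 10, 16]. Recently, Reference [7] gave a faithful non-Gaussian model with two adjacent variables that are uncorrelated, though dependent. Our counterexample uses the same sum-and-difference device twice to obtain residuals that are fully independent.

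Relative to this literature, the article makes two contributions:

(1) Proof: One block decomposition yields both CI and the independence of residuals, for every graph and every separator, minimal or not. The only nonelementary input is the Darmois-Skitovitch theorem, which the original proof also uses.

(2) Hypothesis: We show that faithfulness of CIs alone is insufficient, and we prove what survives under it.

## 3 MEASURING CONDITIONAL INDEPENDENCE BY SPLITTING THE EXTERNAL INFLUENCES

A linear structural equation model (SEM) consists of a directed acyclic graph $G$ on a set $V$ of $l$ variables, with equations

$$v = \sum_{u \in pa_v} b_{vu}\,u + \varepsilon_v \qquad (v \in V),$$

where $pa_v$ is the set of parents of $v$. The external influences $\varepsilon_v$ are independent and nondegenerate. They have finite variance, as least squares presupposes, and we center them. They need not have densities or a common distribution. Throughout, $x$ and $y$ are distinct variables and $Z \subseteq V \setminus \{x,y\}$. Every variable, and hence every residual, is a linear combination of the influences.

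We draw each $\varepsilon_v$ as an additional node with the single edge $\varepsilon_v \to v$. This does not affect $d$-separation among the variables. We use the standard walk form of $d$-separation [6, 9], which is equivalent to the path form [8]. A walk, in which nodes may repeat, is *active* if every collider occurrence on it is in $Z$ and every other occurrence is outside $Z$. Two nodes are *$d$-connected* if an active walk joins them, and *$d$-separated* otherwise. An influence has no parents and is not in $Z$, so **two active walks that end at the same influence join into an active walk.**

The *faithfulness condition* consists of the following two requirements:

- **(F1)** If $x \perp\!\!\!\perp y|Z$, then $x$ and $y$ are $d$-separated by $Z$.
- **(F2)** If $r_v \perp\!\!\!\perp \varepsilon$, where $v \in \{x,y\}$ and $\varepsilon$ is an influence, then $v$ and $\varepsilon$ are $d$-separated by $Z$.

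Reference [16] invokes (F2), under the name faithfulness, in the first paragraph of the proof of its Theorem 3, with $v=y$ and $\varepsilon=\varepsilon_x$. It does so again in the proof of its Theorem 4.

We need one classical result.

**Darmois-Skitovitch theorem (DST) [2, 11].** Let $s_1,\ldots,s_l$ be independent real random variables. If $\sum_i a_i s_i$ and $\sum_i b_i s_i$ are independent, then $s_i$ is Gaussian whenever $a_i b_i \neq 0$.

**Theorem 1 (ReCIT theorem).** *Let $x$, $y$, and $Z=\{z_1,\ldots,z_m\}$ belong to an $l$-dimensional linear SEM with non-Gaussian external influences, and suppose that the faithfulness condition holds. Then*

$$x - \mathbb{E}(x|Z) \perp\!\!\!\perp y - \mathbb{E}(y|Z) \iff x \perp\!\!\!\perp y|Z.$$

**Proof.** Let $S$ be the set of influences that are $d$-connected to $x$ given $Z$.

*Case 1: Some $\varepsilon \in S$ is $d$-connected to $y$.* We show that both sides are false. Joining the two walks at $\varepsilon$ shows that $x$ and $y$ are $d$-connected, so $x \not\perp\!\!\!\perp y|Z$ by (F1). By (F2), neither residual is independent of $\varepsilon$, so $\varepsilon$ has a nonzero coefficient in both. Hence $r_x \not\perp\!\!\!\perp r_y$ by DST.

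*Case 2: No member of $S$ is $d$-connected to $y$.* We show that both sides are true. On the right side of the equation for any $v\in V$, repeatedly replace each variable outside $Z$ by its own equation. Since $G$ is acyclic, this ends with

$$v = \tilde v + (\text{a linear combination of the proper ancestors of } v \text{ in } Z). \tag{1}$$

Here $\tilde v$ is a linear combination of influences, each having a directed path to $v$ with no interior node in $Z$. The equations (1) for $v \in Z$ form a unit triangular system. Thus $Z$ and $\tilde Z = (\tilde z)_{z \in Z}$ have the same linear span.

By these directed paths, $\tilde x$ involves only members of $S$, and $\tilde y$ involves none. Moreover, if one influence $\varepsilon$ in $\tilde z$ belongs to $S$, then so does every other influence $\varepsilon'$ in $\tilde z$, because the walk

$$x \;\cdots\; \varepsilon \to \cdots \to z \leftarrow \cdots \leftarrow \varepsilon'$$

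is active. So $\tilde Z$ splits into a part $Z_1$ that involves only members of $S$ and a part $Z_2$ that involves none. Therefore

$$(\tilde x, Z_1) \perp\!\!\!\perp (\tilde y, Z_2). \tag{2}$$

By (1), $r_x$ and $r_y$ are the residuals of $\tilde x$ and $\tilde y$ on $(Z_1,Z_2)$. By (2), the other block drops out of each regression, so

$$r_x = \tilde x - \mathbb{E}(\tilde x|Z_1) \qquad\text{and}\qquad r_y = \tilde y - \mathbb{E}(\tilde y|Z_2) \tag{3}$$

are independent. Relation (2) also gives $\tilde x \perp\!\!\!\perp \tilde y\,|(Z_1,Z_2)$, which by (1) is $x \perp\!\!\!\perp y|Z$. □

*Remark 1.* Case 2 uses neither faithfulness nor non-Gaussianity, and (3) is equally valid for true conditional expectations. Thus $d$-separation always makes the residuals independent. In particular, $x \perp\!\!\!\perp y|Z \Rightarrow r_x \perp\!\!\!\perp r_y$ holds under (F1) alone, for either meaning of $\mathbb{E}(\cdot|Z)$. We claim the converse for least-squares residuals, the ones used in Reference [16].

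*Remark 2.* Case 1 uses (F2) only to find one influence common to the two residuals. That much is necessary, since residuals with no common influence are independent. One may also replace (F2) by the assumption that zero partial correlation implies $d$-separation [7, 12]. The residuals in Case 1 are then correlated, and DST is not needed.

For an illustration, take the edges $x \to z_1 \leftarrow u \to z_2 \to y \to z_3$ and $z_1 \to y$, with unit coefficients and unit-variance influences, and let $Z=\{z_1,z_2,z_3\}$. The two blocks in (2) are

$$(\tilde x,\tilde z_1,\tilde z_2) = (\varepsilon_x,\ \varepsilon_x+\varepsilon_u+\varepsilon_{z_1},\ \varepsilon_u+\varepsilon_{z_2}), \qquad (\tilde y,\tilde z_3) = (\varepsilon_y,\ \varepsilon_y+\varepsilon_{z_3}).$$

They give $r_x = (3\varepsilon_x-\varepsilon_u-2\varepsilon_{z_1}+\varepsilon_{z_2})/5$ and $r_y = (\varepsilon_y-\varepsilon_{z_3})/2$. This separator is not minimal, it contains a collider and a child of $y$, and neither residual is independent of it. None of these features needs separate treatment.

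## 4 FAITHFULNESS IN CAUSAL DISCOVERY BASED ON RECIT

We first show that (F2) cannot be omitted. The example meets the further assumptions of Reference [16] that the influences are i.i.d. with a strictly positive density.

**Theorem 2.** *There is a linear SEM on four variables $u,x,y,z$, whose influences are i.i.d. and non-Gaussian with a strictly positive density, such that every CI among the variables is entailed by $d$-separation, and yet*

$$x-\mathbb{E}(x|z) \perp\!\!\!\perp y-\mathbb{E}(y|z) \qquad\text{and}\qquad x \not\perp\!\!\!\perp y|z.$$

*This holds both for least-squares regression and for true conditional expectation.*

**Proof.** Let $s_1,\ldots,s_4$ be centered and i.i.d., and put

$$\begin{aligned}
u &= s_1,\\
x &= -u+s_2 &&= s_2-s_1,\\
y &= 2u+x+s_3 &&= s_1+s_2+s_3,\\
z &= 2u+x+y+s_4 &&= 2s_1+2s_2+s_3+s_4.
\end{aligned} \tag{4}$$

Exchanging $s_1$ and $s_2$ fixes $z$ and negates $x$. Exchanging $s_3$ and $s_4$ fixes $z$ and negates $y-z/2=(s_3-s_4)/2$. Hence $\mathbb{E}(x|z)=0$ and $\mathbb{E}(y|z)=z/2$ in both senses. The residuals $s_2-s_1$ and $(s_3-s_4)/2$ are independent.

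It remains to choose the law of the $s_i$ so that no two variables are independent given any subset of the others. Then no nontrivial CI holds among the variables at all, which gives both remaining claims.

First let the $s_i$ be uniform on $[-1,1]$. A set $D$ of $d\ge2$ variables is supported on a $d$-dimensional polytope $K$, a linear image of the cube. Its density is positive in the interior of $K$. We claim that $K$ has a facet whose normal has no zero coordinate.

A linear form in $D$ is maximized on a face of $K$ whose directions are spanned by the coefficient columns, in (4), of those $s_i$ that cancel from the form. So we need a form that uses every variable of $D$ and whose cancelled columns have rank $d-1$. For $d=2$, eliminate $s_1$, which occurs in all four variables. For the five larger sets, use the following forms.

| $D$ | Form | Linearly independent cancelled columns |
|---|---|---|
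| $u,x,y$ | $y-x-2u=s_3$ | $s_1,s_2$ |
| $u,x,z$ | $z-2x-4u=s_3+s_4$ | $s_1,s_2$ |
| $u,y,z$ | $z-y-u=s_2+s_4$ | $s_1,s_3$ |
| $x,y,z$ | $z-y+x=2s_2+s_4$ | $s_1,s_3$ |
| $u,x,y,z$ | $z-y-x-2u=s_4$ | $s_1,s_2,s_3$ |

Now write $D=\{a,b\}\cup C$. The relation $a \perp\!\!\!\perp b|C$ means that the densities satisfy

$$p_{abC}\;p_C = p_{aC}\;p_{bC} \quad\text{almost everywhere}, \tag{5}$$

with $p_\emptyset=1$. Move a relative interior point of the facet to the origin. Multiply the coordinates by nonzero constants so that, near the origin, $K$ is the half-space $a+b+\sum_{c\in C}c\le0$. For small $t>0$, the points $(t,-2t,\mathbf 0)$ and $(-2t,t,\mathbf 0)$ are interior to $K$, while $(t,t,\mathbf 0)$ is outside $K$. Near the last point, the right side of (5) is therefore positive and the left side is zero. So (5) fails.

Finally, give each $s_i$ the mixture law $(1-\delta)\,U[-1,1]+\delta\,N(0,1)$ with $0<\delta<1$. This law is non-Gaussian and has a strictly positive density. Each density in (5) is a polynomial in $\delta$ whose value at $\delta=0$ is the density considered above. If (5) held along a sequence $\delta\to0$, it would hold at $\delta=0$. There are finitely many choices of $(a,b,C)$, so all of them fail when $\delta$ is small enough. □

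In model (4), $r_y$ is independent of $\varepsilon_x=s_2$ despite the active path $\varepsilon_x\to x\to y$. Thus it is exactly the inference (F2) that fails. The PC algorithm based on ReCIT would delete the true edge $x\to y$ in this model, even with error-free tests.

The next two theorems show that such failures are exceptional. The first follows the usual measure-zero argument for faithfulness [12].

**Theorem 3.** *Fix $G$ and the laws of the influences. For Lebesgue-almost all edge coefficients, (F2) holds for all $x$, $y$, and $Z$. Hence, outside a null set of coefficients, Theorem 1 needs only (F1).*

**Proof.** There are finitely many choices of a set $Z$, a variable $v\notin Z$, and an influence $\varepsilon$ that is $d$-connected to $v$. Fix one. Since $cov(r_v,\varepsilon)$ is a rational function of the coefficients, it suffices to find one point where it is nonzero.

For $w\in V$, let $T_w$ be the set of influences that have a directed path to $w$ with no interior node in $Z$. Put $T_\varepsilon=\{\varepsilon\}$ and $\tilde\varepsilon=\varepsilon$. Cutting an active walk at its colliders gives a sequence $\varepsilon=w_0,w_1,\ldots,w_k=v$, with interior terms in $Z$, such that consecutive sets $T_{w_i}$ intersect. Take a shortest sequence with these properties. Then no nonconsecutive sets intersect.

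Assign coefficient 0 to the edges of $G$ into members of $Z$ outside the sequence, and 1 to all other edges. Each $\tilde w_i$ then has positive coefficients on $T_{w_i}$ and zero coefficients elsewhere. For $z\in Z$ outside the sequence, $\tilde z=\varepsilon_z$ lies in no $T_{w_i}$, since $z$ is the only variable $w$ with $\varepsilon_z\in T_w$, and $T_{w_0}\subseteq T_{w_1}$. Such $\tilde z$ drop out of the regression. The covariance matrix $(M_{ij})$ of $\tilde w_0,\ldots,\tilde w_k$ is tridiagonal with every $M_{i,i+1}>0$, so Cramer's rule gives

$$cov(r_v,\varepsilon)=(-1)^{k-1}\,\frac{M_{01}M_{12}\cdots M_{k-1,k}}{\det (M_{ij})_{0<i,j<k}}\neq0,$$

where an empty determinant equals 1. □

**Theorem 4.** *If $V=\{x,y\}\cup Z$ and the influences are non-Gaussian, then $r_x \perp\!\!\!\perp r_y$ implies $x \perp\!\!\!\perp y|Z$. Hence, when $l=m+2$, Theorem 1 needs only (F1).*

**Proof.** Discard any edges with coefficient zero. Solve the equation of each $c\in V$ for its influence:

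$$\varepsilon_c=\alpha_c\,x+\beta_c\,y+(\text{a linear combination of } Z).$$

The residual $r_x$ is uncorrelated with $Z$ and with $r_y$, and so with $y$. Thus $cov(r_x,\varepsilon_c)=\alpha_c\,var(r_x)$, and likewise $cov(r_y,\varepsilon_c)=\beta_c\,var(r_y)$. Both variances are positive, because the variables of the SEM are linearly independent. By DST, $\alpha_c\beta_c=0$ for every $c$. So $x$ and $y$ are not adjacent and have no common child. Every path between them therefore has a non-collider in $Z$, and Case 2 of Theorem 1 gives $x \perp\!\!\!\perp y|Z$. □

The equivalence is trivial for $Z=\emptyset$, so Theorem 4 also shows that no counterexample has fewer than four variables.

## 5 CONCLUSION

Once the contributions inherited through $Z$ are removed, $d$-separation splits $x$, $y$, and $Z$ into two independent blocks. CI and the independence of residuals both follow from this split. When $x$ and $y$ are $d$-connected, faithfulness and DST rule out both. This proves the ReCIT theorem under the faithfulness condition used in its original proof. If faithfulness is imposed on CIs alone, CI still implies independent residuals. The converse can then fail, but only on a null set of coefficients and only when the model contains a variable besides $x$, $y$, and $Z$.
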